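# How Many Users Can an Exact Sum Expose? Noiseless Privacy for Arbitrary Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Noiseless privacy lets the adversary's uncertainty about a database take the place of added noise. Grining and Klonowski proposed to guarantee it for sums of independent or locally dependent records with arbitrary distributions. No such guarantee holds for every user, since the parity of a sum may reveal a record. We ask for how many users it can fail.

The answer does not depend on the size of the database. For independent integer records in {0,…,Δ}, the exact sum is (ε,δ)-private for all but O(ε⁻² ln(1/δ)·(1 + ln Δ / ln(1/ε))) users in expectation. Nothing is assumed about the distributions, and the bound is optimal over a wide range of parameters. For dependency neighborhoods of size D ≥ 10 and fixed ε, the worst-case number is Θ(D ln(DΔ)/δ). Thus local dependence turns ln(1/δ) into 1/δ. We also treat several queries, targeted compromise of users, and small added noise.

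**Keywords:** data aggregation, noiseless privacy, local dependence

## 1. Introduction

Suppose that n employees compute their total salary and publish it to the last cent. An observer knows the distribution of each salary, but not the salaries. One expects that each employee is hidden by the randomness of the others. Bhaskar et al. [4] formalized this expectation as *noiseless privacy*. Grining and Klonowski [13] sought a version that applies to every distribution, tolerates local dependencies, and needs only a few moments of the data.

There is an arithmetic obstacle. Let X₁ be uniform on {0,1} and let X₂,…,Xₙ be uniform on {0,2}, all independent. The sum is odd with probability 1/2, and it is never odd if X₁ is removed. Theorem 2 of [13] nevertheless gives privacy parameters tending to zero, so it is false as stated. Its proof applies the Berry–Esseen estimate, which concerns intervals, to arbitrary sets.

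However, this example harms one person out of n. With records up to Δ, powers of two reveal about log₂ Δ people. Could a cleverer distribution harm √Δ people, or a constant fraction of the database? Do local dependencies matter? We show that the guarantee sought in [13] holds for almost everybody, and we count the exceptions.

### 1.1 Our results and organization of this paper

Let 𝓔 be the expected number of users for whom (ε,δ)-privacy fails (Definition 2). We prove the following.

- For a sum of independent records, 𝓔 is logarithmic in both Δ and 1/δ, whatever n is (Theorem 2). A lower bound matches up to a constant when exp(−ε⁻²) ≤ δ ≤ ε⁴, and up to a factor O(ln ln(1/δ)) for smaller δ (Theorem 1).
- For locally dependent records, 𝓔 = O(D ln(DΔ/ε)/(εδ)). This extends to adaptively chosen nonlinear queries (Theorem 3).
- One sum of locally dependent records can have 𝓔 = Ω(D ln(DΔ)/(εδ)) (Theorem 4).
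- For independent records, logarithmic bounds survive when the adversary compromises a different set of users for each target (Theorem 5). They also hold for real records after adding very little noise (Theorem 6).

Section 2 gives the model. Sections 3 and 4 treat independent and dependent data, and Sections 5 and 6 give the extensions. Section 7 discusses earlier work and Section 8 concludes. The longer proofs are in the Appendix.

## 2. Model

The data is a random vector X = (X₁,…,Xₙ), and each record takes finitely many values. The data owner publishes M(X). We write $S_A=\sum_{i\in A}X_i$ and $S=S_{[n]}$. Throughout, 0 < ε ≤ 1/8 and 0 < δ ≤ 1/2. The letters c and C denote positive absolute constants, which we do not optimize. Except in Section 6, Δ is a positive integer.

### 2.1 Modeling exposure

For two distributions put

$$\delta_\varepsilon(P,Q)=\sup_B\,\bigl(P(B)-e^{\varepsilon}Q(B)\bigr).$$

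We call P and Q *close* if $\delta_\varepsilon(P,Q)\le\delta$ and $\delta_\varepsilon(Q,P)\le\delta$.

**Definition 1.** Let $P_i^a$ be the law of M(X) given Xᵢ = a. A pair (a,b) of possible values of Xᵢ is *exposed* if $P_i^a$ and $P_i^b$ are not close.

**Definition 2.** Let Xᵢ′ be an independent copy of Xᵢ. The *exposure* is

$$\mathcal E=\sum_{i=1}^n P\bigl((X_i,X_i')\text{ is exposed for user }i\bigr).$$

So we count the users whose true value can be distinguished from a freshly drawn one. A user with no exposed pair has (ε,δ)-noiseless privacy for all values of the record. If every possible value has probability at least β, then all but 𝓔/(2β²) users have this guarantee.

Two choices here are necessary. First, pairs must be weighted by their probabilities. Otherwise one could give every user a single, extremely unlikely odd value, and count them all. Second, we compare values of a record, as in [4], rather than its presence and absence, as in [13]. Among even records, the absence of any user who always holds 1 is detectable, although that user's value is no secret.

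### 2.2 Adversarial model

The adversary knows the law of X and sees M(X). In Section 5 it also learns some records. We model dependence as in [13].

**Definition 3.** A *dependency neighborhood* of user i is a set Nᵢ ∋ i such that Xᵢ is independent of the vector $(X_j)_{j\notin N_i}$.

A stronger requirement is a *dependency graph*: any two disjoint sets of records with no edge between them are independent. Our upper bound needs only Definition 3, while our lower bound has a dependency graph.

## 3. Bounds for Independent Data

We start with a simple attack. Suppose that several groups of users occupy separate digits of the sum. The adversary then reads one binomial count per group, and a small group cannot hide its members.

**Theorem 1.** *Let δ ≤ ε⁴. There are independent records in {0,…,Δ}, each uniform on two values, whose exact sum has*

$$\mathcal E\ \ge\ c\,\frac{\ln(1/\delta)}{\varepsilon^2}\left(1+\frac{\ln\Delta}{\ln(1/\varepsilon)+\ln\ln(1/\delta)}\right).$$

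Our first main result says that no distribution is much worse. We state it for vectors, so that it covers d sums fixed in advance.

**Theorem 2.** *For any independent records in $\{0,\dots,\Delta\}^d$, the exact sum has*

$$\mathcal E\ \le\ C\,d\,\frac{\ln(1/\delta)}{\varepsilon^2}\left(1+\frac{\ln(d\Delta)}{\ln(1/\varepsilon)}\right).$$

**Example 1.** Fix ε and take d = 1, Δ = n¹⁰ and δ = n⁻¹⁰. Every independent database has exposure O(ln² n). If the records are identically distributed, each user's pair is exposed with probability O(ln² n / n).

The proof rests on two lemmas, which we reuse later. Let Z have density p, either on $\mathbb Z^d$ with counting measure or on ℝ with Lebesgue measure. Put

$$h(Z,w)=\int\Bigl(\sqrt{p(z)}-\sqrt{p(z+w)}\Bigr)^2dz\in[0,2],\qquad m=\frac{1200\ln(12/\delta)}{\varepsilon^2}.$$

The quantity h is convex in p, even in w, and unchanged by translating Z. The first lemma turns weak invariance of many summands into privacy of their sum.

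**Lemma 1.** *Let $Z_1,\dots,Z_K$ be independent, with sum Z. Suppose that ε ≤ L ≤ 1/8, K ≥ mL and $\sum_l h(Z_l,w)\le KL$. Then Z and Z + w have close laws.*

The second lemma says that failures of invariance cost information. Generate the data as $X_j=a_j+\xi_j(b_j-a_j)$. Here aⱼ and bⱼ have the law of Xⱼ, ξⱼ is a fair bit, and all these variables are independent. Let ω be the collection of pairs (aⱼ,bⱼ).

For each user, mark in advance any set of pairs of distinct values. Put Wⱼ = bⱼ − aⱼ if (aⱼ,bⱼ) is marked, and Wⱼ = 0 otherwise. Let $T_A=\sum_{j\in A}\xi_jW_j$.

**Lemma 2.** *Let ζ be zero for integer data, or an independent Gaussian variable for real data. For J ⊆ B ⊆ [n],*

$$I(\xi_J\,;\,T_B+\zeta\mid\omega)\ \ge\ \frac14\sum_{i\in J}E\,h(S_{B\setminus\{i\}}+\zeta,\;W_i).$$

*On the right, h uses the unconditional law of its first argument, and the expectation is over Wᵢ.*

Here is the idea behind Theorem 2. By Lemma 1, an exposed difference remains visible, with h > K/m on average, when it is added to a random 1/K fraction of the records. By Lemma 2, halving that fraction loses at least 𝓔/(8m) units of entropy. This can be repeated about log(1/ε) times, and a bounded integer sum has little entropy to lose.

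We will also use the following inequality several times.

**Fact 1.** *If y ≥ 0, u,v > 0 and y ≤ u ln(1+vy) + z, then y ≤ 2u ln(1+2uv) + 2z.*

Indeed, 1 + vy ≤ (1+2uv)(1 + y/(2u)), so ln(1+vy) ≤ ln(1+2uv) + y/(2u).

## 4. Bounds for Locally Dependent Data

A query has *sensitivity* Δ if it is defined on the product of the record alphabets and changing one record changes its value by at most Δ. We allow a deterministic analyst to choose each query after seeing the previous answers.

**Theorem 3.** *Let M(X) consist of the exact answers to d adaptively chosen integer-valued queries of sensitivity Δ. For any law of X, the users who have a dependency neighborhood of size at most D contribute at most*

$$C\,\frac{Dd}{\varepsilon\delta}\,\ln\frac{Dd\Delta}{\varepsilon}$$

*to the exposure.*

In particular, this bound grows almost linearly under composition. It also covers real records in [0,1] whose sum is truncated to p binary places, since $\lfloor 2^pS\rfloor$ has sensitivity $2^p$.

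The factor 1/δ is exponentially larger than its counterpart in Theorem 2. It cannot be avoided, even for one count of bits.

**Theorem 4.** *Let D ≥ 10 and δ ≤ ε/4. There is a data vector in $\{0,\dots,\Delta\}^n$, with $n\le(D\Delta/\delta)^C$ and a dependency graph of maximum degree less than D, whose exact sum has*

$$\mathcal E\ \ge\ c\,\frac{D\ln(D\Delta)}{\varepsilon\delta}.$$

*Users holding fair bits already account for this much exposure.*

In the construction, the higher digits of the sum select a random group of victims, and the lowest digits carry a message about that group. The message is secret-shared along a chain of records. It disappears when any link of the chain is omitted, which is why the data remains locally dependent.

Theorems 3 and 4 match for a single sum when ε is fixed, and more generally when DΔ ≥ 1/ε. Together with Theorem 2, they show that independent and locally dependent data do not admit the same kind of guarantee.

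## 5. Adversary with Auxiliary Information

Suppose first that the adversary learns the records in a fixed set Γ. After conditioning on their values, Theorem 2 applies unchanged. Theorem 3 applies to the users whose neighborhoods avoid Γ, because Definition 3 still holds for them.

A stronger adversary picks the target first and then decides whom to compromise. For independent data, call (a,b) *t-exposed* for user i if it is exposed after conditioning on some set Γ ∌ i of at most t records. The set may depend on i, a and b. Define 𝓔ₜ as in Definition 2.

**Theorem 5.** *For any independent records in $\{0,\dots,\Delta\}^d$, the exact sum has*

$$\mathcal E_t\le C\,(t+m)\,d\ln(2d\Delta).$$

*Proof.* Let K = ⌈m/8⌉ + 32t, and partition the users other than i into K blocks, possibly empty. Suppose that the block sums satisfy Σₗ h(Zₗ, b−a) ≤ K/16. Deleting t users changes at most t terms, so the total remains at most K/16 + 2t ≤ K/8. By Lemma 1 with L = 1/8, the pair (a,b) is not t-exposed.

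Let A contain each user independently with probability 1/K. Averaging over random partitions shows that every t-exposed pair satisfies $E_A\,h(S_{A\setminus\{i\}},b-a)>1/16$. Mark these pairs. Lemma 2 with J = B = A gives $E_AH(T_A\mid\omega)\ge\mathcal E_t/(64K)$.

If k of the differences Wⱼ with j ∈ A are nonzero, then $T_A$ takes at most $(1+k\Delta)^d$ values. Since Ek = 𝓔ₜ/K, Jensen's inequality gives

$$E_AH(T_A\mid\omega)\le d\ln(1+\Delta\mathcal E_t/K).\tag{1}$$

Apply Fact 1 to y = 𝓔ₜ/K. ∎

So for one sum, a budget of γn ≥ m compromised users makes only an O(γ ln(2Δ)) fraction of users vulnerable, even if it is spent afresh on each target.

## 6. Combining Adversarial Uncertainty with Small Noise

Real records can carry arbitrarily many digits, so the attack of Theorem 1 can expose all of them. Noise erases the low digits. The usual Gaussian mechanism needs variance of order mΔ². We show that exposure grows only logarithmically as the variance drops below that level.

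**Theorem 6.** *Let the records be independent with values in [0,Δ], and release S plus independent N(0,τ²) noise. Then*

$$\mathcal E\le 8m\ln\left(1+\frac{2m\Delta^2}{\tau^2}\right),$$

*and 𝓔 = 0 if τ² > mΔ².*

*Proof.* Let K = ⌈m/8⌉ ≤ m/4. Split the noise into K independent copies of ζ ∼ N(0,τ²/K), one for each block. With A as above, Lemma 1 shows that every exposed pair satisfies $E_A\,h(S_{A\setminus\{i\}}+\zeta,b-a)>1/8$. Mark these pairs.

Lemma 2, the capacity bound for the Gaussian channel and Jensen's inequality give

$$\frac{\mathcal E}{32K}\le E_A\,I(\xi_A;T_A+\zeta\mid\omega)\le\frac12E\ln\Bigl(1+\frac K{4\tau^2}\sum_{j\in A}W_j^2\Bigr)\le\frac12\ln\Bigl(1+\frac{\mathcal E\Delta^2}{4\tau^2}\Bigr).$$

The first claim follows from Fact 1 with y = 𝓔/K. The second follows from ln(1+x) ≤ x. ∎

## 7. Previous and Related Work

Noiseless privacy was defined in [4] and generalized in [3, 15]. We take the goal of handling arbitrary distributions, and the dependency model, from [13]. We use none of the theorems of that paper.

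The other guarantees for exact sums that we know restrict the distribution. Binomial counts were analyzed in [8, 4]. Desfontaines et al. [7] treat counting queries under partial knowledge. Baccarini, Blanton and Zou [2] study entropy loss for several parametric families. Elkordy et al. [9] bound mutual information for identically distributed records under regularity assumptions. Breutigam and Reischuk [5] study composition when queries are evaluated on the parts of a random partition. Theorem 2 allows every product distribution on bounded integers, at the price of the exceptions that Theorem 1 shows to be necessary.

Counting exceptional individuals has a precedent in game theory. Al-Najjar and Smorodinsky [1] bound the number of pivotal players in a mechanism, and Gradwohl et al. [11] study limited independence. The standard inequality Σᵢ I(Xᵢ;S) ≤ ln(nΔ+1) is in the same spirit, as is the counting bound for distinct subset sums [10]. Applied directly, it gives a bound that grows with n and polynomially with 1/δ, and says nothing when δ ≤ 1/n. The structure theorem of Daskalakis et al. [6] covers all independent integer sums, but its parameters are polynomial in Δ and in the inverse error.

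Several of our tools adapt known ideas. Entropy increments are a classical way to prove approximate invariance of random walks [14]. Lemma 1 distributes a shift among independent summands, as in Mineka's coupling [16] and Stam's inequality [18]. Coupling conditional laws of dependent data, which we do for Theorem 3, underlies the Wasserstein mechanism [17].

## 8. Conclusions and Further Work

An exact sum can expose some users, but their expected number is bounded independently of the size and the distribution of the database. For independent records this remains useful at very small δ. Under local dependence the number of exceptions can be proportional to 1/δ.

The following questions remain open.

- When δ is extremely small compared with ε, Theorems 1 and 2 differ by a factor of up to order ln ln(1/δ). We expect the lower bound to be the right one.
- Can ln(DΔ/ε) in Theorem 3 be replaced by ln(DΔ) for a single sum?
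- Our constants are large. How small can they be made for databases of moderate size?

## Appendix A. Technical Proofs

### A.1 Proof of Theorem 1

Put

$$g=\max\Bigl\{1,\Bigl\lfloor\frac{\ln(1/\delta)}{64\varepsilon^2}\Bigr\rfloor\Bigr\},\qquad r=1+\Bigl\lfloor\frac{\ln\Delta}{\ln(g+1)}\Bigr\rfloor .$$

For each j = 0,…,r−1, take g records uniform on $\{0,(g+1)^j\}$. The digits of S in base g+1 give the number of nonzero records in each group. It suffices to show that every user's two values are exposed, since then 𝓔 = rg/2.

For g = 1 this is clear. For g ≥ 2 we must distinguish Z + 1 from Z, where Z ∼ Bin(g−1,1/2). Let B = {s : s ≥ g(1/2+ε)}. On B the likelihood ratio is

$$\frac{s}{g-s}\ge\frac{1+2\varepsilon}{1-2\varepsilon}\ge e^{4\varepsilon}.$$

Let P₀ = Bin(g,1/2) and Q = Bin(g,1/2+ε). By [12], a Bin(g,p) variable with p > 1/g is at least its mean with probability greater than 1/4. So Q(B) > 1/4. Data processing gives

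$$Q(B)\ln\frac1{P_0(B)}\le \mathrm{KL}(Q\|P_0)+\ln2\le4\varepsilon^2g+\ln 2 .$$

Hence $P(Z+1\in B)\ge P_0(B)\ge\delta^{1/4}/16$, and

$$P(Z+1\in B)-e^\varepsilon P(Z\in B)\ge(1-e^{-3\varepsilon})\frac{\delta^{1/4}}{16}>\varepsilon^3\delta^{1/4}\ge\delta.\qquad∎$$

### A.2 Proof of Lemma 1

Let pₗ be the density of Zₗ and let hₗ = h(Zₗ,w). Define

$$G_l=\{z:0<p_l(z)\le4p_l(z+w)\},\qquad r_l(y)=\begin{cases}p_l(y-w)/p_l(y),&y-w\in G_l,\\0,&\text{otherwise.}\end{cases}$$

Then 0 ≤ rₗ ≤ 4 and E rₗ(Zₗ) = P(Zₗ ∈ Gₗ). Outside Gₗ we have $p_l(z)\le4(\sqrt{p_l(z)}-\sqrt{p_l(z+w)})^2$, so P(Zₗ ∉ Gₗ) ≤ 4hₗ.

Whenever pₗ(y) > 0, we also have

$$p_l(y)\,(r_l(y)-1)^2\le9\Bigl(\sqrt{p_l(y-w)}-\sqrt{p_l(y)}\Bigr)^2.$$

If pₗ(y−w) ≤ 4pₗ(y), this follows from $(\sqrt{r_l}+1)^2\le9$. Otherwise the left side is pₗ(y), and the square on the right exceeds pₗ(y). Thus Var rₗ(Zₗ) ≤ 9hₗ.

Put $U=\sum_l\mathbf 1[Z_l\in G_l]$ and $V=\sum_l r_l(Z_l)$. They have the same mean g ≥ K − 4KL ≥ K/2. Both have variance at most 9KL and independent summands in [0,4]. Let t = εK/8. By Bernstein's inequality and ε ≤ L, each of P(U < g−t) and P(V > g+t) is at most

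$$\exp\Bigl(-\frac{t^2}{18KL+8t/3}\Bigr)\le\exp\Bigl(-\frac{\varepsilon^2K}{1200L}\Bigr)\le\frac\delta{12}.$$

On the event U ≥ g − t, choose uniformly an index l with Zₗ ∈ Gₗ and add w to that coordinate. The resulting vector has sum Z + w. Summing over the possible indices, its subprobability density at y is at most

$$\frac{\sum_l r_l(y_l)}{g-t}\prod_l p_l(y_l).$$

The first factor is always at most 4K/(g−t) ≤ 11. Where its numerator is at most g + t, it is at most $(1+\varepsilon/4)/(1-\varepsilon/4)\le e^\varepsilon$. Therefore, for every set B,

$$P(Z+w\in B)\le\frac\delta{12}+e^\varepsilon P(Z\in B)+\frac{11\delta}{12}.$$

Applying this to −w and B − w gives the other direction. ∎

### A.3 Proof of Lemma 2

Suppose a fair bit selects one of two densities p and q, and let $\bar p=(p+q)/2$. Since $\mathrm{KL}(p\|\bar p)\ge\|\sqrt p-\sqrt{\bar p}\|_2^2$, the information about the bit is

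$$\tfrac12\mathrm{KL}(p\|\bar p)+\tfrac12\mathrm{KL}(q\|\bar p)\ge\tfrac14\|\sqrt p-\sqrt q\|_2^2 .$$

Write $h_\omega$ for h computed from the conditional law given ω. The bits ξᵢ are independent given ω, so

$$I(\xi_J;T_B+\zeta\mid\omega)\ge\sum_{i\in J}I(\xi_i;T_B+\zeta\mid\omega)\ge\frac14\sum_{i\in J}E\,h_\omega(T_{B\setminus\{i\}}+\zeta,W_i).$$

Now condition on the pairs of all users other than i, and on the bits of the unmarked pairs. This writes the law of $S_{B\setminus\{i\}}+\zeta$ as a mixture of translates of the conditional laws of $T_{B\setminus\{i\}}+\zeta$. By convexity, for each fixed w,

$$h(S_{B\setminus\{i\}}+\zeta,w)\le E\,h_\omega(T_{B\setminus\{i\}}+\zeta,w).$$

Since Wᵢ is independent of the other users' pairs, we may put w = Wᵢ and average. ∎

### A.4 Proof of Theorem 2

We may assume ε ≤ 2⁻⁸. Lowering ε to this value can only increase 𝓔, and changes the claimed bound by a constant factor. Mark the exposed pairs, so that 𝓔 = Σᵢ P(Wᵢ ≠ 0).

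Take independent uniform variables uⱼ ∈ [0,1]. Put $A_K=\{j:u_j\le1/K\}$ and

$$F(K)=E_{A_K}H(T_{A_K}\mid\omega)\ge0 .$$

Let K be an integer with εm ≤ K ≤ m/8, and let (a,b) be exposed for user i. By Lemma 1 with L = K/m, every partition of the other users into K blocks has Σₗ h(Zₗ, b−a) > KL. Assigning users to blocks independently and uniformly gives

$$E_{A_K}h(S_{A_K\setminus\{i\}},b-a)>K/m.$$

For fixed sets A ⊆ B, independence of the bits gives

$$H(T_B\mid\omega)-H(T_A\mid\omega)=I(\xi_{B\setminus A};T_B\mid\omega).$$

The event $i\in A_K\setminus A_{2K}$ has probability 1/(2K) and is independent of $A_K\setminus\{i\}$. Lemma 2 therefore yields

$$F(K)-F(2K)\ge\frac14\cdot\frac1{2K}\cdot\frac Km\cdot\mathcal E=\frac{\mathcal E}{8m}.\tag{2}$$

Let K₀ = ⌈εm⌉ ≤ 2εm. Sum (2) over those K = K₀, 2K₀, 4K₀, … that do not exceed m/8. There are at least log₂(1/(16ε)) ≥ ½ ln(1/ε) terms, and the left sides add up to at most F(K₀). The counting argument for (1) gives F(K₀) ≤ d ln(1 + Δ𝓔/K₀). So y = 𝓔/m satisfies

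$$y\le\frac{16d}{\ln(1/\varepsilon)}\ln\Bigl(1+\frac{\Delta y}\varepsilon\Bigr).$$

By Fact 1, y ≤ 32d ln(1 + 32dΔ/ε)/ln(1/ε). ∎

### A.5 Proof of Theorem 3

**Separating the users.** Consider the users with |Nᵢ| ≤ D. Join two of them if either lies in the other's neighborhood. Any k vertices span at most k(D−1) edges, so every subgraph has a vertex of degree at most 2D−2. Hence the graph can be colored with 2D−1 colors. Fix a color class A.

For T ⊆ A, write $N(T)=\bigcup_{i\in T}N_i$. Applying Definition 3 to one element of T at a time gives:

(∗) The records Xᵢ, i ∈ T, and the vector of records outside N(T) are mutually independent. That vector includes the records of A∖T.

**Counting nearby outputs.** Let p(s) = P(M(X) = s), and consider only outputs with p(s) > 0. Let ρ(x,s) be the Hamming distance from x to M⁻¹(s).

For fixed x, at most $(2R\Delta+1)^d$ outputs have ρ(x,s) ≤ R. Indeed, the earlier coordinates of s determine the next query, and its answer lies within RΔ of its value at x. So the weights $w(s)=E(1+\rho(X,s))^{-d-2}$ satisfy

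$$\sum_sw(s)\le\sum_{R\ge0}\frac{(2R\Delta+1)^d}{(1+R)^{d+2}}\le2(2\Delta)^d.\tag{3}$$

**One output.** Put α = ε/4 and $r_i(a,s)=P_i^a(s)/p(s)$. By Bayes' rule, this is also the ratio of the posterior to the prior probability of Xᵢ = a. We carry out the following argument twice, once with

$$B_i=\{a:r_i(a,s)>1+\alpha\}\quad\text{and once with}\quad B_i=\{a:r_i(a,s)<1-\alpha\}.$$

Fix s. Let $Z=(\mathbf 1[X_i\in B_i])_{i\in A}$, and let |Z| be its number of ones. Put μ = E|Z| and ν = E(|Z| given M = s). In both cases |ν−μ| ≥ αμ. Let κ(s) be the relative entropy of the law of Z given M = s with respect to its unconditional law.

The coordinates of Z are independent by (∗). For |λ| ≤ 1, the variational formula for relative entropy gives

$$\lambda\nu\le\kappa(s)+\mu(e^\lambda-1)\le\kappa(s)+\mu(\lambda+\lambda^2).$$

Take λ = ±α/2 with the sign of ν − μ, and use αμ ≤ |ν−μ|. We obtain

$$|\nu-\mu|\le4\kappa(s)/\alpha,\qquad\nu+2\mu\le16\kappa(s)/\alpha^2.\tag{4}$$

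Next let z and z′ be possible values of Z, differing on a set T. By (∗), the records outside N(T) have the same law given Z = z as given Z = z′. So the two conditional databases can be coupled to differ in at most D(|z|+|z′|) records. Consequently,

$$P(M=s\mid Z=z)\le P\bigl(\rho(X,s)\le D(|z|+|z'|)\ \big|\ Z=z'\bigr).$$

Average over those z′ with |z′| ≤ 2μ, which have total probability at least 1/2. This gives

$$P(M=s\mid Z=z)\le2P\bigl(\rho(X,s)\le D(|z|+2\mu)\bigr)\le2w(s)\bigl(1+D(|z|+2\mu)\bigr)^{d+2}.$$

Divide by p(s), take logarithms, and average over z given M = s. By Jensen's inequality and (4),

$$\kappa(s)\le\ln\frac{2w(s)}{p(s)}+(d+2)\ln\Bigl(1+\frac{16D\kappa(s)}{\alpha^2}\Bigr).$$

**Averaging over outputs.** Let $\bar\kappa=\sum_sp(s)\kappa(s)$. Jensen's inequality and (3) give

$$\bar\kappa\le\ln\bigl(4(2\Delta)^d\bigr)+(d+2)\ln(1+16D\bar\kappa/\alpha^2).$$

By Fact 1, $\bar\kappa\le Cd\ln(Dd\Delta/\varepsilon)$ for both choices of the sets Bᵢ.

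Since $1+\alpha\le e^\varepsilon(1-\alpha)$,

$$\delta_\varepsilon(P_i^a,P_i^b)\le\sum_sp(s)\Bigl[(r_i(a,s)-1-\alpha)_++e^\varepsilon(1-\alpha-r_i(b,s))_+\Bigr].$$

Draw a and b independently from the law of Xᵢ, and sum over i ∈ A. For each s, each of the two positive parts contributes at most the corresponding |ν−μ|. By (4),

$$\sum_{i\in A}E\,\delta_\varepsilon\bigl(P_i^{X_i},P_i^{X_i'}\bigr)\le\frac{Cd}\varepsilon\ln\frac{Dd\Delta}\varepsilon .$$

The opposite direction has the same expectation. Apply Markov's inequality and sum over the color classes. ∎

### A.6 Proof of Theorem 4

**Parameters.** Let u = ⌊D/10⌋ and J = ⌊ε/(4δ)⌋. Let $q=2^\ell$ be the largest power of two not exceeding uΔ + 1. Let g be the largest odd integer not exceeding 1/(16ε²), and put k = Jℓg. Then

$$uk\ge c\,\frac{D\ln(D\Delta)}{\varepsilon\delta}.$$

Let R ≥ k be a large multiple of q, and put $\Lambda=\lceil R^{5/2}\rceil$. We assume $R\ge(qJ)^C$, and write ≈ for equality up to an error of at most $(qJ)^CR^{-1/2}$.

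**Variables and graph.** Take k bits x = (x₁,…,xₖ), and Λ blocks of three *helper* variables, each with values in {0,…,q−1}. Join two helpers if they lie in the same block or in consecutive blocks. Join xᵢ to the three helpers of block i. Every closed neighborhood has size at most 10. Any set of variables that meets every block is connected.

Represent each variable by u records. A bit is copied u times. A helper is split, by a fixed rule, into u numbers in {0,…,Δ} that add up to it. Join records belonging to the same or adjacent variables. Closed neighborhoods now have size at most D. If Yⱼ is the sum of block j, then

$$S=u|x|+Y_1+\dots+Y_\Lambda .$$

Let P₀ be the law under which all bits and helpers are independent and uniform.

**The intended message.** Divide the bits into groups of size g, indexed by (v,t) with 0 ≤ v < J and 0 ≤ t < ℓ. Let $\chi_v(x)\in\{0,\dots,q-1\}$ be the number whose binary digit t is the majority of group (v,t).

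Write $e(y)=\exp(2\pi\sqrt{-1}\,y)$, and define the Fejér weights

$$\Phi_v(y)=\frac1{J^2}\Bigl|\sum_{r=0}^{J-1}e\bigl(r(y-v/J)\bigr)\Bigr|^2 .$$

They are nonnegative and sum to 1. On the arc $I_v\subset\mathbb R/\mathbb Z$ of length 1/(2J) centered at v/J, we have $\Phi_v\ge8/\pi^2>3/4$. Put

$$f(x,s)=q\sum_v\Phi_v(s/R)\,\mathbf 1[s\equiv\chi_v(x)\bmod q]\in[0,q].$$

Expanding the indicators and the weights in characters gives

$$f(x,s)=1+\sum_\theta c_\theta(x)\,e(\theta s),\qquad|c_\theta(x)|\le1 .$$

The sum has fewer than 2qJ terms, with θ = r₁/q + r₂/R, where 1 ≤ r₁ < q and |r₂| < J.

**Making the dependence local.** Let $\psi(\theta)=q^{-1}\sum_{y=0}^{q-1}e(\theta y)$, so that $E_0\,e(\theta Y_j)=\psi(\theta)^3$. Define

$$\tilde f=1+\operatorname{Re}\sum_\theta c_\theta(x)\,e(\theta u|x|)\prod_{j=1}^\Lambda\bigl(e(\theta Y_j)-\psi(\theta)^3\bigr).$$

Since ψ(r₁/q) = 0 and |ψ′| ≤ πq, every frequency in the sum has |ψ(θ)| ≤ πqJ/R. Hence, everywhere,

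$$|\tilde f-f(x,S)|\le\eta:=2qJ\Bigl[\bigl(1+(\pi qJ/R)^3\bigr)^\Lambda-1\Bigr]\approx0 .$$

Let P have density $(\tilde f+\eta)/(1+\eta)$ with respect to P₀. This density is nonnegative, and integrating out any one block turns it into the constant 1. So P is a probability measure, and it agrees with P₀ on every set of variables that omits a whole block. In particular, x is uniform under P.

If two disjoint nonempty sets of variables have no edge between them, their union is disconnected. It therefore omits a block, and the two sets are independent under P. Thus our graph is a dependency graph for the variables, and hence for the records.

**The attack.** Since q is even, |ψ(θ)| ≤ |cos πθ|. Under P₀ and given x, every nontrivial Fourier coefficient of S mod R is therefore at most $\cos(\pi/R)^{3\Lambda}\le e^{-\sqrt R}$ in modulus. So S mod R is within $Re^{-\sqrt R}$ of uniform in total variation.

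Let xᵢ belong to group (v,t), and put

$$B=\{s:\ s/R\in I_v\ (\mathrm{mod}\ 1),\ \text{and binary digit }t\text{ of }s\bmod q\text{ is }1\}.$$

Both B and f(x,·) have period R. If s is uniform modulo R, then given s mod q, the point s/R is uniform on a grid of mesh q/R. Replacing the density by f, and the resulting Riemann sums by integrals, we get

$$P(S\in B\mid x_i=a)\approx\sum_{v'}P\bigl(\text{digit }t\text{ of }\chi_{v'}(x)\text{ is }1\mid x_i=a\bigr)\int_{I_v}\Phi_{v'}(y)\,dy.$$

For v′ ≠ v the probability on the right is 1/2. For v′ = v it is (1±β)/2, with the plus sign when a = 1, where

$$\beta=2^{1-g}\binom{g-1}{(g-1)/2}\ge\frac1{\sqrt{2g}}.$$

So the right side equals (1±β′)/(4J) for some β′ with 1 ≥ β′ ≥ 3β/4 ≥ 2ε. It follows that

$$P(S\in B\mid x_i=1)-e^\varepsilon P(S\in B\mid x_i=0)\approx\frac{2\beta'-(e^\varepsilon-1)(1-\beta')}{4J}\ge\frac\varepsilon{2J}\ge2\delta .$$

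Choose R polynomially large in DΔ/δ, so that the error is less than δ. Then the pair (0,1) is exposed for all uk users who hold a bit, and 𝓔 ≥ uk/2. The database has n = u(k + 3Λ) records, which is polynomial in DΔ/δ. ∎
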